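# An Exact Solution for Sequence Evolution with Long, Overlapping Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Proteins gain and lose residues in blocks, and later blocks overlap earlier ones. A Markov process with such events is a natural noising process for diffusion models that edit proteins, and a standard model in phylogenetics. Both uses require the probability that one sequence becomes another. This is a sum over infinitely many histories, and so far it has only been approximated. We solve the problem for every process that inserts fragments from an arbitrary distribution of finite mean length, deletes blocks with an arbitrary length distribution, and substitutes letters. In particular, we solve the long indel model of Miklós, Lunter and Holmes: all of its gap probabilities come from an explicit matrix exponential and one division of power series. For geometric lengths, we find the Laplace transform of that exponential in closed form. When fragments come from a hidden Markov model, we compute transition probabilities to any precision in polynomial time. Finally, we construct a tractable prior, which answers the request of Baron et al. for a solvable and realistic insertion process.

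## 1 Introduction

A diffusion model that changes the length of a protein learns to undo random insertions or deletions (indels). SCISOR [1] inserts independent letters one at a time and learns to delete them. Its training target sums over all insertion histories by counting alignments, and its authors find that this summation is crucial. They leave open how to make the insertions resemble natural sequence while keeping both the exact summation and a provably accurate prior. They also propose adding deletions and substitutions.

Molecular evolution met the same obstacle earlier. Thorne, Kishino and Felsenstein solved the process with single-letter indels in 1991 [2]. They could allow longer indels only by making fragments unbreakable [3]. The *long indel model* [4] lets blocks overlap freely, but its likelihood has been available only through approximations. A December 2026 review reports that no closed form is known even for geometric lengths [5, §4.4].

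The difficulty is that one deletion can remove pieces of many earlier insertions together with ancestral residues, so neighboring residues do not evolve independently. Two observations overcome this. First, the distance between two residues, followed until one of them dies, is a Markov chain on the integers. Second, the oldest fragment that survives in a gap cuts the gap into smaller copies of the same problem. Our results are as follows.

- We give an **exact formula for the transition probabilities** with arbitrary fragments, overlapping deletions and substitutions (Thm. 4.1).
- We **solve the long indel model** for arbitrary length distributions (Thm. 5.1), with a **hypergeometric closed form** for geometric lengths (Thm. 5.2).
- We show that geometric indels produce a gap cost with a **universal correction of $\frac32\log n$** (Prop. 5.3).
- We compute likelihoods in **polynomial time**, for pairs and on any fixed tree (Thm. 6.1).
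- We give **a prior and a training target** for diffusion with realistic fragments (Sec. 7).

## 2 Background

**The fragment process.** Let $\mathcal B$ be a finite alphabet. A sequence of length $L$ undergoes three kinds of events.

1. Each of its $L+1$ gaps receives the nonempty word $v$ at rate $\lambda(v)$.
2. Each residue starts a deletion of length $k$ at rate $\mu_k$. This removes the residue and the next $k-1$ residues, or as many as exist.
3. Each letter mutates independently with rate matrix $G$.

Write $\lambda_k=\sum_{|v|=k}\lambda(v)$, $\lambda=\sum_k\lambda_k$ and $\mu=\sum_k\mu_k$. We assume $\lambda>0$, $\mu<\infty$ and $\iota:=\sum_k k\lambda_k<\infty$. The number of gaps is then dominated by a branching process with finite mean, so the process does not explode. Our goal is
$$p_t(y\mid x)=\Pr(X_t=y\mid X_0=x).$$
A noise schedule that multiplies all rates is a change of time.

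**Special cases.** Let $\pi$ be a positive distribution on $\mathcal B$ with $\pi G=0$, and put $\pi(v)=\prod_i\pi(v_i)$. The long indel model is the case $\lambda(v)=\lambda_{|v|}\pi(v)$. The *general geometric indel* (GGI) model [6, 7] further has
$$\lambda_k=\lambda(1-\sigma)\sigma^{k-1},\qquad \mu_k=\mu(1-\tau)\tau^{k-1},$$
with $\mu>0$ and $0<\sigma,\tau<1$. SCISOR has only single-letter insertions.

Conventions at the ends of the sequence vary, and [4] gives events there their own rates. This does not affect the weights of interior gaps computed below.

## 3 Related work

**Solved indel processes.** Besides [2, 3], Miklós and Toroczkai [8] treat geometric insertions with single-letter deletions. The Poisson indel process [9] has single-letter events. None of these lets a long deletion cut through earlier fragments.

**The long indel model.** Miklós, Lunter and Holmes [4] showed that the probability of an alignment factors over the "chop zones" between surviving residues. They approximated each factor by enumerating short histories. Lemma A.1 is their factorization, proved in the form we need. Our contribution is to determine the factors.

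Ezawa [10] gave general conditions for the factorization. He also derived numerically solvable integral equations for zones that show only an insertion or only a deletion. These zones correspond to the first row and column of our matrix $u_t$. General zones have been treated by perturbation [10], by simulation [11], and by approximating pair hidden Markov models (HMMs) [6, 7].

**Diffusion with edits.** Johnson et al. [12] sum over single-token edits in discrete time using transducers. Ding et al. [13] noise by deleting tokens. Edit Flows [14] train with auxiliary alignments and have been extended to multi-token edits [15]. To our knowledge, none of these works computes transition probabilities for overlapping blocks in continuous time.

**Tools we borrow.** We use the classical renewal equation, the kernel method for fixing an unknown boundary value, singularity analysis [16], and Felsenstein's pruning in its automaton form [17].

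## 4 Summing over all histories

We first isolate a one-dimensional chain in Sec. 4.1. In Sec. 4.2 we express the whole process through it.

### 4.1 The width of a zone

A *closed zone* of width $m\ge1$ consists of $m-1$ residues followed by one more, its *anchor*. It receives insertions in the $m$ gaps to the left of the anchor. All $m$ residues can start deletions, and the zone is killed when its anchor is deleted. An *open zone* of width $m$ is an ordinary sequence of length $m-1$. The *content* of a zone is its word, without the anchor.

In a closed zone, a deletion of length $k<m$ has $m-k$ starting points that spare the anchor. The width is therefore a killed Markov chain with rates
$$Q(m,n)=\begin{cases}m\,\lambda_{n-m}&n>m,\\ -m(\lambda+\mu)&n=m,\\ n\,\mu_{m-n}&n<m.\end{cases}\tag{1}$$
In an open zone, deletions may also run off the end, so the rates are
$$\tilde Q(m,n)=Q(m,n)+\mathbf 1\{n\le m\}\sum_{k>m-n}\mu_k .$$
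Let $u_t=e^{tQ}$ and $\tilde u_t=e^{t\tilde Q}$ denote the minimal transition functions. Throughout, a tilde refers to open zones.

### 4.2 Conditioning on the oldest surviving fragment

Let $K_t(m;y)$ be the probability that a closed zone of initial width $m$ is alive at time $t$, has lost all $m-1$ residues of its initial content, and now has content $y$. This does not depend on the initial letters. Define $\tilde K_t(m;y)$ in the same way for an open zone.

We use formal sums of words, multiplied by concatenation. Put
$$K_t(m)=\sum_yK_t(m;y)\,y,\qquad S_t(a)=\sum_{b\in\mathcal B}e^{tG}(a,b)\,b,$$
and define $\tilde K_t(m)$ likewise. For a word $v$ and integers $i,j\ge0$, let
$$\Phi_t(i,v,j)=\sum_{r\ge1}\ \sum_{1\le i_1<\dots<i_r\le|v|}K_t(i+i_1)\,S_t(v_{i_1})\,K_t(i_2-i_1)\cdots S_t(v_{i_r})\,K_t(|v|+1-i_r+j).$$
Define $\tilde\Phi_t$ by replacing the last factor with $\tilde K_t$. These series sum over the ways for part of $v$ to survive while $i$ residues to its left and $j$ to its right all die.

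**Theorem 4.1.** (Proof in App. A.1) *For every fragment process,*
$$\sum_yp_t(y\mid x)\,y=\tilde K_t(|x|+1)+\tilde\Phi_t(0,x,0),\tag{2}$$
*and*
$$K_t(m)=u_t(m,1)+\int_0^t\sum_{i,j\ge0}u_{t-s}(m,i+j+1)\sum_v\lambda(v)\,\Phi_s(i,v,j)\,ds.\tag{3}$$
*Eqn. (3) also holds with $K,u,\Phi$ replaced by $\tilde K,\tilde u,\tilde\Phi$.*

Every term of $\Phi$ contains at least one letter. The coefficient of $y$ on the right of (3) therefore involves $K$ only at proper substrings of $y$. So (3) is an explicit recursion of depth at most $|y|$, with nonnegative terms. The matrix $u$ accounts for all the insertions that leave no trace.

For SCISOR, $K_t(m)=0$ when $m\ge2$, and (3) becomes the Riccati equation of the pure birth process. Eqn. (2) then counts alignments as in [1].

## 5 The long indel model has an exact solution

**Arbitrary lengths.** When inserted letters are independent, the nonlinear recursion can be replaced by one division. Define the formal power series
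$$U=\sum_{m,n\ge1}u_t(m,n)\,\xi^mz^n,\qquad \tilde U=\sum_{m,n\ge1}\tilde u_t(m,n)\,\xi^mz^n .$$

**Theorem 5.1.** (Proof in App. A.2) *In the long indel model, $K_t(m;y)=g_t(m,|y|+1)\pi(y)$ and $\tilde K_t(m;y)=\tilde g_t(m,|y|+1)\pi(y)$, where*
$$\sum_{m,n}g_t(m,n)\,\xi^mz^n=\frac{U}{1+U},\qquad \sum_{m,n}\tilde g_t(m,n)\,\xi^mz^n=\frac{\tilde U}{1+U}.\tag{4}$$
*Consequently,*
$$p_t(y\mid x)=\pi(y)\sum\tilde g_t(|x|+1-i_r,\,|y|+1-j_r)\prod_{h=1}^r g_t(i_h-i_{h-1},\,j_h-j_{h-1})\frac{e^{tG}(x_{i_h},y_{j_h})}{\pi(y_{j_h})}.$$
*The sum is over $r\ge0$, $0=i_0<\dots<i_r\le|x|$ and $0=j_0<\dots<j_r\le|y|$.*

The number $g_t(m,n)$ is the chop-zone probability of [4] for $m-1$ deleted and $n-1$ inserted residues. For example, the weight for replacing one residue by another is
$$g_t(2,2)=u_t(2,2)-u_t(1,1)^2 .$$
Its $t^2$ coefficient is $\frac12\lambda_1\mu_1+\sum_k\lambda_k\mu_k$, which agrees with a direct count of two-event histories.

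**Geometric lengths.** In the GGI model we can also evaluate $u_t$ and $\tilde u_t$. We treat them together, setting $\kappa=\mu$ for $u$ and $\kappa=0$ for $\tilde u$. Let $\theta>0$ be the Laplace variable, and put
$$A=\mu+\lambda\tau,\qquad B=\lambda+\mu\sigma,\qquad D(z)=z(1-z)(A-Bz),$$
$$e_0=\frac{\theta\tau}{A},\qquad \gamma=(1-\sigma)\big(\kappa+\theta(1-\tau)\big),\qquad \eta=\frac{\lambda+\sigma(\kappa+\theta)}{B}-e_0 .$$
When $A\ne B$, also put $e_1=\gamma/(A-B)$ and $e_2=\eta-e_1$. Define
$$I(z)=\begin{cases}z^{e_0}(1-z)^{e_1}(1-Bz/A)^{e_2}&A\neq B,\\ z^{e_0}(1-z)^{\eta}\exp\!\big(-\tfrac{\gamma}{A(1-z)}\big)&A=B,\end{cases}$$
$$E_j=\begin{cases}\mathrm{Beta}(j+e_0,e_1)\;{}_2F_1(1-e_2,\,j+e_0;\,j+e_0+e_1;\,B/A)&A>B,\\ (A/B)^j\,\mathrm{Beta}(j+e_0,e_2)\;{}_2F_1(1-e_1,\,j+e_0;\,j+e_0+e_2;\,A/B)&A<B,\\ \Gamma(j+e_0)\,\Psi(j+e_0,\,2-\eta;\,\gamma/A)&A=B.\end{cases}$$
Here $\Psi$ is Tricomi's confluent hypergeometric function. In the three cases, long sequences respectively shrink, grow, or keep their length on average.

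**Theorem 5.2.** (Proof in App. A.3) *In the GGI model, fix $m\geq1$. Let $f_n=\int_0^\infty e^{-\theta t}u_t(m,n)\,dt$ if $\kappa=\mu$, and use $\tilde u_t$ instead if $\kappa=0$. Put*
$$c=\frac{E_m-\sigma E_{m+1}}{E_0-\sigma E_1}.$$
*Then, for $0<z<\min(1,A/B)$,*
$$\sum_{n\ge1}f_nz^n=\frac c\theta+\frac{z-\tau}{I(z)}\int_0^z(c-\xi^m)(1-\sigma\xi)\frac{I(\xi)}{D(\xi)}\,d\xi.\tag{5}$$
*The individual entries are $f_n=h_n-\tau h_{n+1}$, where $h_{-1}=h_0=0$ and, for $n\ge0$,*
$$\begin{aligned}(An+\theta\tau)h_{n+1}={}&\big[(A+B)(n-1)+\lambda+\kappa+\theta(1+\sigma\tau)\big]h_n\\&-\big[B(n-2)+\lambda+\sigma(\kappa+\theta)\big]h_{n-1}+[z^n](1-\sigma z)(c-z^m).\end{aligned}\tag{6}$$

Each $f_n$ is thus an affine function of one hypergeometric ratio, with coefficients rational in $\theta$. The expression continues analytically to $\operatorname{Re}\theta>0$, and Laplace inversion gives $u_t$ and $\tilde u_t$. Together with Thm. 5.1, this is an explicit formula for the GGI likelihood.

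**Gap costs.** Three-state pair HMMs assign affine costs to gaps. The true cost has an additional term.

**Proposition 5.3.** (Proof in App. A.4) *In the GGI model, for every $t>0$ there is a $C_t>0$ such that*
$$g_t(1,n)\sim C_t\,n^{-3/2}\rho_t^{-n}\qquad(n\to\infty).$$
*Here $\rho_t\in(\max(1,A/B),\,1/\sigma)$ is the unique solution of*
$$\int_{\rho_t}^{1/\sigma}\frac{(1-\sigma z)(z-\tau)}{D(z)}\,dz=t.$$
*The same statement holds for $g_t(n,1)$ after exchanging $(\lambda,\sigma)$ with $(\mu,\tau)$.*

A long gap therefore costs $n\log\rho_t+\frac32\log n+\text{const}+o(1)$. The coefficient $\frac32$ is the same for all rates and all times.

## 6 Computing likelihoods in polynomial time

A *weighted automaton* is a function $f(v)=\alpha^\top W(v)\beta$, where $W(v)=W(v_1)\cdots W(v_{|v|})$ is a product of square matrices. Call the fragments *finite-state* if $\lambda(v)=\ell_{|v|}f(v)$ for such an $f$ and some numbers $\ell_k$. This covers the long indel model, HMMs of protein domains, and finite libraries of natural peptides. We count arithmetic operations, taking the individual rates and the totals $\lambda,\mu$ as given.

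**Theorem 6.1.** (Proof in App. A.5) *Fix a process with finite-state fragments and a time $t>0$.*

*(a) If $\lambda_k$ decays exponentially, then $p_t(y\mid x)$ can be computed with absolute error $\varepsilon$ in $\mathrm{poly}(|x|,|y|,\log(1/\varepsilon))$ operations. If also $\mu>0$ and every single letter has a positive insertion rate, the error can be made relative.*

*(b) Under the same decay assumption, the joint probability of the leaf sequences of any fixed tree can be computed with absolute error $\varepsilon$, in a number of operations polynomial in the sequence lengths and $\log(1/\varepsilon)$. The root sequence may be given, or may have independent letters and a given or geometric length.*

*(c) In the long indel model, suppose $\lambda_k$ and $\mu_k$ are bounded below by inverse polynomials, as for power laws. Then $p_t(y\mid x)$ can be computed with relative error $\varepsilon$ in $\mathrm{poly}(|x|,|y|,1/\varepsilon)$ operations.*

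*(d) If $\mu=0$ and $G=0$, then $p_t(y\mid x)$ is a polynomial in $e^{-\lambda t}$. Its coefficients can be computed exactly in $\mathrm{poly}(|x|,|y|)$ operations.*

None of these statements requires $t$ to be small or overlaps to be rare.

## 7 Diffusion with realistic fragments

Baron et al. ask for a richer forward process with two properties: a tractable approximation to its terminal law, and an exact sum over paths. The fragment process has both.

**The prior.** Let $q_t(\cdot\mid L)$ be the law of $X_t$ when $X_0$ consists of $L$ independent letters from $\pi$. We can sample it by simulation and evaluate it by Thm. 6.1(b). In the long indel model it is simply a random string whose length has law $n\mapsto\tilde u_t(L+1,n+1)$.

**Theorem 7.1.** (Proof in App. A.6) *Let $\pi$ be positive with $\pi G=0$, and let $\pi_{\min}$ be its least entry. For every $x$ of length $L\ge1$,*
$$\mathrm{KL}\big(p_t(\cdot\mid x)\,\|\,q_t(\cdot\mid L)\big)\le Le^{-\mu t}\log(1/\pi_{\min}).$$
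*If $\mu=0$ and $\lambda(a)=\lambda_1\pi(a)>0$ for every letter $a$, then, whatever the rates of longer fragments,*
$$\mathrm{KL}\big(p_t(\cdot\mid x)\,\|\,q_t(\cdot\mid L)\big)\le\frac{\lambda L}{\lambda_1\pi_{\min}(e^{\lambda t}-1)}.$$

**The target.** Let $\mathcal R(y',y)$ be the forward rate from $y'$ to $y$. Given $X_0=x$, the time-reversed process jumps from $y$ to $y'$ at rate
$$\mathcal R(y',y)\,\frac{p_t(y'\mid x)}{p_t(y\mid x)}.$$
This is the standard de-noising target [18], and Thms. 4.1 and 6.1 evaluate it with all histories summed out. For pure insertion noise, $y'$ ranges over the $O(|y|^2)$ block deletions of $y$. By Thm. 6.1(d), the whole target is then exactly computable in polynomial time.

## 8 Conclusion

Long, overlapping indels can be summed exactly, even when the inserted fragments have internal structure. Three limitations remain.

**Practical cost.** The polynomials in Thm. 6.1 have high degree, and on a tree the degree grows with the tree. For the long indel model, one table of $g_t$ serves all sequence pairs at a given $t$. Stable floating-point evaluation of (4) and (6) deserves separate study.

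**Rates that depend on content.** Our deletions ignore the letters they remove. Some such restriction is necessary. Systems that insert and delete specified words generate all recursively enumerable languages [19], so for some processes of that kind it is undecidable whether $p_t(y\mid x)>0$.

**Protein design.** We have trained no models. Whether fragment noise yields better shortened proteins is an experimental question.

## A Proofs

We use three standard facts [20, §2.8]. A minimal transition function is a sum over paths with finitely many jumps. It is the least nonnegative solution of the backward equation. It also solves the forward equation.

### A.1 Proof of Theorem 4.1

**Lemma A.1** (factorization, after [4]). *Start a closed zone with content $wvw'$, where $|w|=i$ and $|w'|=j$. Fix positions $i_1<\dots<i_r$ in $v$, with $r\ge1$. Consider the event that the zone is alive at time $t$, has content $y$, and retains exactly these $r$ residues of its initial content. Its probability is the coefficient of $y$ in*
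$$K_t(i+i_1)\,S_t(v_{i_1})\,K_t(i_2-i_1)\cdots S_t(v_{i_r})\,K_t(|v|+1-i_r+j).$$
*For an open zone the same holds with last factor $\tilde K_t$.*

*Proof.* Label each residue as initial or inserted, and mark the $r$ chosen ones. Kill the process when a marked residue or the anchor is deleted. Cut the sequence just after each marked residue. This gives $r$ closed zones, followed by a final zone of the same kind as the original.

Assign each gap to the piece containing the residue on its right. In the open case, assign the last gap to the final piece. Assign each deletion or substitution to the piece containing the residue where it starts.

A deletion kills the process exactly when it reaches the anchor of its own piece. Every other event changes only its own piece. All rates, including killing rates, depend only on that piece. The killed process thus has the same rates as $r+1$ independent zones, stopped when any of them is killed. There is no explosion, so the two have the same law.

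Within a piece, substitutions at the anchor are independent of everything else. Requiring each piece to be alive and to have lost its initial content gives the stated product. Taking the coefficient of $y$ sums over the ways to split $y$ among the factors. ∎

Eqn. (2) follows by summing the open case, with $i=j=0$, over nonempty sets of survivors. The empty set contributes $\tilde K_t(|x|+1)$ by definition.

Now consider (3). Empty content means width 1, so the coefficient of the empty word is $u_t(m,1)$ on both sides.

Let $y$ be nonempty, and let $\mathcal E$ be the event defining $K_t(m;y)$. Call an insertion before time $t$ *decisive* if all of the following hold:

- the zone is alive with content $y$ at time $t$;
- some residue of this insertion survives to time $t$;
- no residue that was in the content just before this insertion survives to time $t$.

If a decisive insertion exists, then $\mathcal E$ holds. Conversely, on $\mathcal E$ the earliest insertion with a survivor is decisive. There cannot be two decisive insertions, because a survivor of the first would be present just before the second. So $K_t(m;y)$ is the expected number of decisive insertions.

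Insertions of $v$ at time $t-s$, with $i$ residues of content on their left and $j$ on their right, have intensity
$$u_{t-s}(m,i+j+1)\,\lambda(v)\,ds .$$
By the Markov property at the jump and Lemma A.1, such an insertion is decisive with probability $[y]\Phi_s(i,v,j)$. Summing and integrating proves (3). All terms are nonnegative, so the order of these operations is immaterial. The open case is identical. ∎

### A.2 Proof of Theorem 5.1

Condition on the times, positions and lengths of all indels. The inserted letters are then independent with law $\pi$ at birth, and remain so because $\pi G=0$. Hence $K_t(m;y)=g_t(m,|y|+1)\pi(y)$, where $g_t(m,n)=\sum_{|y|=n-1}K_t(m;y)$. The same holds with tildes.

Take a closed zone of width $m$. Sum Lemma A.1 over all contents of length $n-1$ and all sets of survivors, and add the case of no survivors. This gives
$$u_t(m,n)=\sum_{r\ge0}\ \sum_{\substack{m_0+\dots+m_r=m\\ n_0+\dots+n_r=n}}\ \prod_{h=0}^rg_t(m_h,n_h),$$
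where all $m_h,n_h\ge1$. If $\mathcal G$ is the generating series of $g_t$, this says $1+U=(1-\mathcal G)^{-1}$. For an open zone the last factor is $\tilde g_t$, so $\tilde U=(1-\mathcal G)^{-1}\tilde{\mathcal G}$. These identities give (4). The formula for $p_t$ is the coefficient of $y$ in (2). ∎

### A.3 Proof of Theorem 5.2

**A differential equation.** We have $f_n\ge0$ and $\sum_nf_n\le1/\theta$. Put
$$h_n=\sum_{k\ge0}\tau^kf_{n+k}\quad(n\ge1),\qquad F(z)=\sum_{n\ge1}f_nz^n,\qquad H(z)=\sum_{n\ge0}h_{n+1}z^n .$$
Then $H$ is bounded on $[0,1]$. Also $f_n=h_n-\tau h_{n+1}$, so
$$F=(z-\tau)H+\tau h_1.\tag{7}$$
The Laplace transform of the forward equation is
$$\theta f_n-\mathbf 1\{n=m\}=\sum_{k<n}(n-k)\lambda_kf_{n-k}-n(\lambda+\mu)f_n+n\mu(1-\tau)h_{n+1}+(\mu-\kappa)h_n .$$
Let $\Lambda(z)=\sum_k\lambda_k(z^k-1)=\lambda(z-1)/(1-\sigma z)$. Multiplying by $z^n$ and summing gives, for $|z|<1$,
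$$\theta F-z^m=(\Lambda-\mu)zF'+\mu(1-\tau)zH'+(\mu-\kappa)zH.\tag{8}$$
Substitute (7), multiply by $1-\sigma z$, and use the identity
$$(1-\sigma z)\big[(\Lambda-\mu)(z-\tau)+\mu(1-\tau)\big]=(1-z)(A-Bz).$$
With $c:=\theta\tau h_1$, we obtain
$$DH'-PH=(1-\sigma z)(c-z^m),\tag{9}$$
where
$$P(z)=\lambda z(1-z)+(1-\sigma z)\big(\kappa z+\theta(z-\tau)\big).$$
The coefficient of $z^n$ in (9) is (6). It remains to identify $c$.

**The integrating factor.** We have $P(0)=-\theta\tau$ and $P(1)=\gamma$, and $-zP/D\to e_0+\eta$ as $z\to\infty$. Partial fractions therefore give $I'/I=-P/D$, both when $A\neq B$ and when $A=B$.

Let $\zeta=\min(1,A/B)$. On $(0,\zeta)$ we have $D>0$, and (9) becomes
$$(IH)'=(c-z^m)(1-\sigma z)\,I/D.\tag{10}$$

**The boundary conditions.** The function $I$ tends to zero at both ends of $(0,\zeta)$. At $0$ this holds because $e_0>0$. For the other end, $A-\tau B=\mu(1-\sigma\tau)>0$ gives $\tau<\zeta\le1$, and hence $P(\zeta)>0$. Since $D(\zeta)=0$, the integral of $P/D$ diverges to $+\infty$ at $\zeta$, so $I\to0$.

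Near either end, $P$ stays away from zero and $I$ is monotone. Thus $I/D=-I'/P$ is integrable. Since $H$ is bounded, integrating (10) over $(0,\zeta)$ gives
$$c\int_0^\zeta(1-\sigma z)\frac ID\,dz=\int_0^\zeta z^m(1-\sigma z)\frac ID\,dz .$$
The integral on the left is positive.

Finally, $\int_0^\zeta z^jI/D\,dz$ equals $E_j$ times a positive factor independent of $j$. For $A\ne B$, substitute $z=\zeta w$ and use Euler's integral
$$\int_0^1w^{b-1}(1-w)^{b'-1}(1-\xi w)^{-a}dw=\mathrm{Beta}(b,b')\,{}_2F_1(a,b;b+b';\xi).$$
For $A=B$, substitute $z=w/(1+w)$ and use
$$\int_0^\infty e^{-\xi w}w^{a-1}(1+w)^{b-a-1}dw=\Gamma(a)\Psi(a,b;\xi).$$
This identifies $c$. Integrating (10) over $(0,z)$ and applying (7) gives (5). ∎

### A.4 Proof of Proposition 5.3

By (4), $g_t(1,n)=u_t(1,n)$. Put $F_t(z)=\sum_nu_t(1,n)z^n$. We locate the dominant singularity of $F_t$ and determine its type.

**Characteristics.** Let $\omega$ be as in Lemma A.2 below. In the GGI model,
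$$V(z):=z\omega(z)=\frac{D(z)}{(1-\sigma z)(z-\tau)}.$$
Let $z_+=\max(1,A/B)$. Since $B-\sigma A=\lambda(1-\sigma\tau)>0$, we have $z_+<1/\sigma$. The function $V$ vanishes at $z_+$, is positive on $(z_+,1/\sigma)$, and has a simple pole at $1/\sigma$.

So $T(z)=\int_z^{1/\sigma}d\xi/V(\xi)$ decreases from $\infty$ to $0$ on this interval, and $\rho_t=T^{-1}(t)$ is well defined. The flow $\varphi_s(z)$ of $V$ satisfies $T(\varphi_s(z))=T(z)-s$.

By Lemma A.2, $F_t(z)$ converges for $|z|<\rho_t$, locally uniformly in $(t,z)$. The calculation leading to (8), now done in the time domain, gives
$$\partial_tF_t=VF_t'-b\,\big(F_t-F_t(\tau)\big),\qquad b(z)=\frac{\mu(1-\tau)z}{(z-\tau)^2}.$$

On $\tau<|z|<1/\sigma$, all nonconstant Laurent coefficients of $\omega$ are positive. Hence $\operatorname{Re}\omega(z)\le\omega(|z|)$, strictly unless $z>0$. For $z_+<|z|<\rho_t$, comparison of differential equations gives
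$$|\varphi_s(z)|\le\varphi_s(|z|)<\rho_{t-s}$$
as long as the trajectory has modulus above $\tau$. Put $\beta_s=\int_0^sb(\varphi_{s'})ds'$. Integrating along such a trajectory up to a time $s_0\le t$ yields
$$F_t(z)=e^{-\beta_{s_0}}F_{t-s_0}(\varphi_{s_0})+\int_0^{s_0}e^{-\beta_s}b(\varphi_s)F_{t-s}(\tau)\,ds.\tag{11}$$

**Away from $\rho_t$.** Suppose $|z|=\rho_t$ and $z\ne\rho_t$. The strict inequality for $\operatorname{Re}\omega$ gives $|\varphi_{s_0}(z)|<\rho_{t-s_0}$ for small $s_0>0$. So (11) continues $F_t$ analytically to a neighborhood of $z$.

**Near $\rho_t$.** The function $T$ has a double zero at $1/\sigma$. Thus $\sqrt T$ extends analytically to a neighborhood of $[\rho_t,1/\sigma]$, with negative derivative on that segment. Let $\psi$ be its analytic inverse near $[0,\sqrt t]$.

For $z$ near $\rho_t$ and off $[\rho_t,\infty)$, put $\delta=T(z)-t$. Then $\delta\notin(-\infty,0]$, and
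$$\varphi_s(z)=\psi\big(\sqrt{\delta+t-s}\big),\qquad 0\le s\le t .$$
Since $F_0(z)=z$, Eqn. (11) with $s_0=t$ continues $F_t$ to this slit neighborhood.

Differentiate it in $\delta$. The derivative $\partial_\delta\beta_s=b(\varphi_0)-b(\varphi_s)$ is bounded. Also $\partial_\delta b(\varphi_s)=O(|\delta+t-s|^{-1/2})$, whose integral over $s$ is bounded, and $0\le F_{t-s}(\tau)\le1$. Therefore
$$\partial_\delta F_t=e^{-\beta_t}\frac{\psi'(\sqrt\delta)}{2\sqrt\delta}+O(1).$$
As $\delta\to0$, the factor $e^{-\beta_t}$ has a positive limit. Both $\psi'(0)$ and $T'(\rho_t)$ are negative. Hence $F_t'(z)\sim C(1-z/\rho_t)^{-1/2}$ for some $C>0$.

**Coefficients.** By compactness, $F_t'$ is analytic in a disc of radius greater than $\rho_t$, slit along $[\rho_t,\infty)$. For such a function, the transfer theorem [16, Cor. VI.1] turns the last asymptotic into
$$[z^n]F_t'\sim C\rho_t^{-n}n^{-1/2}/\Gamma(\tfrac12).$$
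Since $[z^n]F_t'=(n+1)u_t(1,n+1)$, this proves the first claim.

Exchanging $\lambda_k$ and $\mu_k$ transposes the matrix (1). By reversing paths, it also transposes $u_t$. Since $g_t(n,1)=u_t(n,1)$, the second claim follows. ∎

### A.5 Proof of Theorem 6.1

**Truncating widths.** Fix $N$ larger than all input lengths. In (2) and (3), replace $Q,\tilde Q$ by their upper left $N\times N$ corners. Omit fragments of length at least $N$, and set zone weights of width above $N$ to zero. Call the results $K^N,\tilde K^N,p^N$. We claim that
$$\Pr\big(X_t=y,\ |X_s|<N\text{ for all }s\le t\big)\le p_t^N(y\mid x)\le p_t(y\mid x).\tag{12}$$

The recursion has nonnegative terms, so induction on $|y|$ gives $K^N\le K$ and $\tilde K^N\le\tilde K$. This proves the upper bound.

For the lower bound, define $K^<$ like $K$, with the added requirement that the width never exceed $N$. Repeat the decisive-insertion argument. Before that insertion, the requirement gives the truncated $u$. Afterwards it implies the same requirement on each piece, and Lemma A.1 remains valid when each piece is killed on exceeding width $N$. Thus $K^<$ satisfies the truncated recursion with "$\le$", and induction gives $K^<\le K^N$. The open case is the same. One more application of Lemma A.1 gives (12).

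**Truncating in time.** Write $f\ll g$ if $|f^{(j)}(0)|\le g^{(j)}(0)$ for every $j$. This relation is preserved by sums, products and convolutions in time. Put
$$R=2N\big(\lambda+\mu+\max_a|G(a,a)|\big).$$
The truncated rate matrices and $G$ have absolute row sums at most $R$. So every entry of their exponentials is $\ll e^{Rt}$. We claim that, for $|y|=n$,
$$K_t^N(m;y),\ \tilde K^N_t(m;y)\ \ll\ (2N^2)^{n^2}e^{(2n+1)Rt}.\tag{13}$$

This is clear for $n=0$. For $n\ge1$, the coefficient of $y$ in a truncated $\Phi$ or $\tilde\Phi$ has at most $\sum_r\binom nrN^r\le(2N)^n$ terms. Each term has $r\ge1$ substitution factors and $r+1$ zone factors, whose content lengths sum to $n-r$. By induction, each term is $\ll(2N^2)^{(n-1)^2}e^{(2n+1)Rt}$.

The sums over $i,j,v$ contribute a factor of at most $N^2\lambda$. Convolution with $e^{Rt}$ contributes at most $1/R$. Now (13) follows from $N^2\lambda/R\le N$ and
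$$N(2N)^n(2N^2)^{(n-1)^2}\le(2N^2)^{n^2}.$$

All these functions are entire. So for $|y|<N$, their Taylor polynomials of degree
$$J=O\big(NRt+N^2\log(2N)+\log(1/\varepsilon')\big)$$
have error at most $\varepsilon'\le1$ at time $t$. The same is true for the entries of $e^{tG}$.

**Dynamic programming.** Let $f(y)=\alpha^\top W(y)\beta$ be any automaton with $|f|\le2$ and with $W(y)=0$ for $|y|\ge N$. Then $W$ extends to a ring homomorphism from formal series to matrices. Apply it to the truncated form of (3). Because of the integral, each Taylor coefficient of the matrices $W(K^N_t(m))$ and $W(\tilde K^N_t(m))$ is determined by their coefficients of lower order.

To evaluate the sum over $v$ and its survivors, read $v$ from left to right. Keep a matrix of Taylor polynomials for each combination of:

- the number of letters read;
- the state of the fragment automaton;
- the current width, initially $i+1$;
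- whether a survivor has occurred.

Each letter $a$ advances the fragment automaton and then either dies or survives. If it dies, the width increases by one. If it survives, we multiply by $W(K_s^N(\text{width}))\,W(S_s(a))$ and reset the width to 1. At the end, we add $j$ to the width and multiply by the last zone weight and by $\ell_{|v|}$. The cost is polynomial in $N$, $J$ and the sizes of the two automata.

Now evaluate the Taylor polynomials at $t$, and run the same program over the letters of $x$, as in (2). This defines an automaton $\hat f$ with polynomially many states. Its length counter makes its matrix products vanish for $|x|\ge N$.

For $|x|,|y|<N$, Eqn. (2) has at most $4^N$ terms. Each has fewer than $2N$ factors, which lie in $[0,1]$ and are perturbed by at most $\varepsilon'$. Each term therefore changes by at most $4^N\varepsilon'$. Summing over $y$,
$$\Big|\hat f(x)-\sum_yp^N_t(y\mid x)f(y)\Big|\le2N(16|\mathcal B|)^N\varepsilon' .\tag{14}$$
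This is at most $\varepsilon/2$ for some $J$ polynomial in $N$ and $\log(1/\varepsilon)$.

**Part (a).** Take $f$ to be the indicator of $y$, which needs $|y|+1$ states. Let $Z_t$ be the width chain without deletions, started at $|x|+1$. Insertion rates increase with the width, so we can couple the chains with $\max_{s\le t}|X_s|+1\le Z_t$.

Apply Lemma A.2 with $\mu=0$. Exponential decay makes $\omega$ analytic near $1$, and $\omega(1)=0$. So for $z>1$ close enough to $1$, the flow $\varphi_t(z)$ exists, and it tends to $1$ as $z\downarrow1$. Markov's inequality gives
$$\Pr(Z_t>N)\le\varphi_t(z)^{|x|+1}z^{-N}.\tag{15}$$
By (12), it suffices to take $N=O(|x|+|y|+\log(1/\varepsilon))$.

For the relative bound, consider the history that deletes $x$ from the right, one residue at a time, and then inserts $y$ letter by letter. It has $n=|x|+|y|$ events. Each has rate at least some constant $c_0>0$, and the total rate is always $O(n+1)$. So
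$$p_t(y\mid x)\ge e^{-O(n+1)}(c_0t)^n/n! .$$
Polynomially many additional digits therefore turn absolute error into relative error.

**Part (b).** Put indicator automata at the leaves. Along each edge, replace $f$ by $\hat f$. At each internal node, multiply the children's functions by taking tensor products of their automata. A fixed tree needs a fixed number of these steps, so all sizes stay polynomial.

The exact functions lie in $[0,1]$ and $p^N$ is substochastic. The errors (14) therefore accumulate by at most a constant factor. By (12), the remaining error is at most the probability that some sequence on the tree reaches length $N$. Bound this by applying (15) along each root-to-leaf path. For a geometric root length, choose $z$ close enough to 1 that the bound has finite expectation.

Finally, for a root with $L$ independent letters of law $\pi$, the average of the root automaton is $\alpha^\top\big(\sum_a\pi(a)W(a)\big)^L\beta$. If $L$ is random, sum over $L<N$ with the appropriate weights.

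**Part (c).** Put $M=|x|+|y|+2$, and let $m,n\le M$. Consider a zone that loses its $m-1$ residues in one event during the first $t/(2M)$ time units, gains $n-1$ residues in one event during the last $t/(2M)$, and has no other indel. This shows that
$$g_t(m,n),\ \tilde g_t(m,n)\ \ge\ \mu_{m-1}\lambda_{n-1}\Big(\frac t{2M}\Big)^2e^{-2(\lambda+\mu)t}\ \ge\ M^{-O(1)}.$$
If $m=1$ or $n=1$, omit the corresponding event and its factors.

For a content $y'$, Markov's inequality for $Z_t$ gives
$$0\le K_t(m;y')-K_t^N(m;y')\le K_t(m;y')-K_t^<(m;y')\le\pi(y')\,Me^{\iota t}/N,$$
and likewise for open zones. Thus $N=M^{O(1)}/\varepsilon$ makes each zone factor in (2) accurate to relative error $\varepsilon/(2M)$. Every term is nonnegative and has at most $M$ such factors, so $p^N$ has relative error at most $\varepsilon/2$. Since $p_t(y\mid x)\ge\tilde K_t(|x|+1;y)\ge e^{-O(M)}$, a polynomial $J$ controls the remaining error.

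**Part (d).** No residue dies, so $K=\tilde K$ and $K_t(m)=0$ for $m\ge2$. In (3), only $i=j=0$ contributes, and every letter of $v$ survives.

We show by induction that $K_t(1;y)$ is a polynomial in $e^{-\lambda t}$ of degree at most $|y|+1$, with no constant term. For empty $y$ it equals $e^{-\lambda t}$. Otherwise each term of $\Phi_s$ has at least two zone factors, so only the powers $e^{-j\lambda s}$ with $2\le j\le|y|+1$ occur. For these,
$$\int_0^te^{-\lambda(t-s)}e^{-j\lambda s}\,ds=\frac{e^{-\lambda t}-e^{-j\lambda t}}{(j-1)\lambda},$$
which completes the induction. Now run the dynamic program on these polynomials, taking substrings of $y$ in order of increasing length. ∎

### A.6 Proof of Theorem 7.1

In both parts we reveal data that have the same law under $p_t(\cdot\mid x)$ and $q_t(\cdot\mid L)$. By the chain rule and data processing, the divergence is at most the expected conditional divergence.

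**The first bound.** Reveal all indels and the final letters of all inserted residues. The two laws now differ only at the surviving initial residues. Their letters are independent, with laws $e^{tG}(x_i,\cdot)$ and $\pi$ respectively. Each contributes at most $\log(1/\pi_{\min})$. A residue starts its own deletion at rate $\mu$, so it survives with probability at most $e^{-\mu t}$.

**The second bound.** Call a gap *exposed* if it does not lie between two residues of the same inserted fragment. An *item* is either an initial residue or a fragment inserted into an exposed gap, together with everything later inserted inside it. Then $X_t$ is a concatenation of items.

Each new item enters a uniformly chosen exposed gap. This choice is independent of the items' birth times, fragments and internal histories. So the final order of the items is uniform among the orders that keep the initial residues in sequence.

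Reveal the number $M$ of inserted single-letter items. Also reveal the contents of all longer items and their places in the order. What remains is a word of length $L+M$. Under $q$, its letters are independent with law $\pi$. Under $p$, a mutated copy of $x$ occupies a uniform $L$-subset $\mathcal I$ of the positions, and the other letters are independent with law $\pi$. By convexity, we may condition on the mutated copy.

Let $\mathcal I'$ be an independent copy of $\mathcal I$. The second moment of the likelihood ratio under $q$ is at most
$$\mathbb E\,\pi_{\min}^{-|\mathcal I\cap\mathcal I'|}\le\sum_{k=0}^L\binom Lk\big(\pi_{\min}^{-1}-1\big)^k\Big(\frac L{L+M}\Big)^k\le\exp\frac{L^2}{\pi_{\min}(L+M)}.$$
By Jensen's inequality, the conditional divergence is at most $L^2/(\pi_{\min}(L+M))$.

The number of exposed gaps is a Yule process of rate $\lambda$ started at $L+1$. Each new item is a single letter with probability $\lambda_1/\lambda$. Hence $M$ is Poisson with random mean $(\lambda_1/\lambda)(e^{\lambda t}-1)Y$, where $Y\sim\mathrm{Gamma}(L+1,1)$.

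A Poisson variable of mean $a$ satisfies $\mathbb E(1+M)^{-1}\le1/a$, and $\mathbb EY^{-1}=1/L$. Therefore
$$\mathbb E\frac1{L+M}\le\frac{\lambda}{\lambda_1(e^{\lambda t}-1)L},$$
which gives the bound. ∎

### A.7 A moment bound

**Lemma A.2.** *Let $\omega(z)=\sum_k\lambda_k(z^k-1)+\sum_k\mu_k(z^{-k}-1)$. Suppose $\varphi_s\ge1$ solves $\dot\varphi_s=\varphi_s\,\omega(\varphi_s)$ on $[0,t]$, with $\varphi_0=z$. Then*
$$\sum_nu_t(m,n)z^n\le\varphi_t^{\,m}.$$

*Proof.* By (1),
$$\sum_nQ(m,n)\varphi_s^n=\varphi_s^m\Big(m\,\omega(\varphi_s)-\sum_k\min(k,m)\mu_k\varphi_s^{-k}\Big)\le\frac{d}{ds}\varphi_s^m .$$
So $(s,m)\mapsto\varphi_s^m$ is a nonnegative supersolution of the backward equation with initial value $z^m$. Iterating the integral form of that equation shows that it dominates the minimal solution, which is $\sum_nu_s(m,n)z^n$. ∎
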